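# MINIMUM DISPARITY ESTIMATION: A SHORT PROOF OF ASYMPTOTIC NORMALITY AND THE EXACT BIAS CONDITION

Claude

*Autonomous unpublished manuscript*

## Abstract

Park and Basu (2004) stated that kernel-based minimum disparity estimators are asymptotically normal and efficient at the model. We give a short, self-contained argument that linearizes the estimating equation at the mean of the kernel estimate. For a regular model, under their boundedness conditions on the disparity and a tail condition implied by theirs, efficiency holds if and only if an explicit deterministic bias is $o(n^{-1/2})$. This proviso corrects their statement. Their tail conditions are incompatible if imposed on every truncation sequence, and if imposed on one sequence they admit a counterexample. We also give a short proof of their breakdown bound of $1/2$ at the model, keeping their assumptions on the model and the disparity but allowing arbitrary contaminating densities.

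*Key Words and Phrases:* Minimum disparity, efficiency, smoothing bias, residual adjustment function, breakdown point.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a member $f_{\theta_0}$ of a family of densities $\{f_\theta:\theta\in\Theta\}$, $\Theta\subseteq\mathbb R^p$. A minimum disparity estimator selects the model density closest to a nonparametric density estimate. The aim is to resist outliers while keeping the efficiency of maximum likelihood.

Beran (1977) and Tamura and Boos (1986) studied the Hellinger distance, and Lindsay (1994) treated general disparities in discrete models. For continuous models, Theorem 3.4 of Park and Basu (2004) asserts efficiency for a class of disparities with bounded residual adjustment function. Its proof linearizes at the true density and bounds the error by a weighted Hellinger distance, using a lemma of Lindsay. It then relies on Tamura and Boos for the random part of that distance and on Beran for the linear term.

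Hooker (2016) also passes through the Hellinger case in his extension to conditional models. Kuchibhotla and Basu (2015, 2017) develop general frameworks for minimum disparity asymptotics; we have not examined those two proofs in detail and do not claim to recover their results. Hjort (2026) has a short argument for a different estimator, in which a parametric fit replaces the kernel estimate.

Here we linearize at the mean $\bar g_n$ of the kernel estimate $g_n$. The Taylor remainder is then at most a constant times $(g_n-\bar g_n)^2/\bar g_n$, and its denominator cancels against the variance of $g_n$. This removes the Hellinger comparison, the appeals to Lindsay, Beran, and Tamura and Boos, and the condition on density ratios. Only textbook integration theory and the ordinary central limit theorem are used. Centering at $\bar g_n$ and displaying a bias term are ideas already found in Tamura and Boos (1986) and Hooker (2016). The simplification comes from applying them directly to the residual adjustment function, in Lemma 2.2.

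The theorem of Park and Basu cannot be proved as printed, except vacuously. It allows the bandwidth $n^{-1/5}$, at which the conclusion fails for a normal variance (Proposition 3.4). We therefore prove, from a subset of its hypotheses, a necessary and sufficient condition for its conclusion (Theorem 3.2 and Corollary 3.3). Every case in which that conclusion is true under its hypotheses is thereby covered. Their breakdown theorem needs no correction, and we prove it with two assumptions removed.

Section 2 fixes notation and proves two lemmas. Section 3 treats consistency and asymptotic normality, and Section 4 the breakdown point. Section 5 gives examples of disparities.

## 2. Minimum disparity estimation

Let $C$ be continuous and strictly convex on $[-1,\infty)$ and thrice differentiable on $(-1,\infty)$, with $C(0)=C'(0)=0$, $C''(0)=1$ and $K=C'(\infty)<\infty$. The disparity between two densities is

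$$\rho_C(g,f)=\int D(g,f),\qquad D(g,f)=f\,C(g/f-1)\ \text{ for } f>0,\qquad D(g,0)=Kg .$$

It is nonnegative and vanishes only if $g=f$ almost everywhere. Given the kernel estimate

$$g_n(x)=\frac1{nh_n}\sum_{i=1}^n w\Big(\frac{x-X_i}{h_n}\Big),\qquad x\in\mathbb R,$$

the minimum disparity estimator $\hat\theta_n$ is any measurable choice of minimizer of $\rho_C(g_n,f_\theta)$ over $\Theta$.

The residual adjustment function is $A(\delta)=(\delta+1)C'(\delta)-C(\delta)$. We write $a(r)=A(r-1)$, so that $a(1)=0$ and $a'(1)=1$. In Section 3 we assume the boundedness conditions of Park and Basu:

**(H1)** For some constant $B$, each of $|C'(r-1)|$, $|a(r)|$, $|a'(r)|$, $r|a'(r)|$ and $r|a''(r)|$ is at most $B$ for all $r>0$.

We define $a(0)$ by continuity. The value of $a'(0)$ is immaterial, and we take it to be $0$.

**LEMMA 2.1.** *The function $D$ is lower semicontinuous on $[0,\infty)^2$. Moreover:*

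*(i) $D(g+k,f)\le D(g,f)+Kk$ for $k\ge0$, and under (H1) $|D(g_1,f)-D(g_2,f)|\le B|g_1-g_2|$;*

*(ii) $\int_E D(g,f)\ge D(\int_E g,\int_E f)$ for all densities $g,f$ and measurable sets $E$.*

PROOF. Since $C$ is the supremum of its tangent lines,

$$D(g,f)=\sup_{\delta>-1}\{C'(\delta)g-A(\delta)f\},$$

and this also holds at $f=0$. Each assertion is true of these linear functions and passes to their supremum. $\square$

**LEMMA 2.2.** *Assume (H1), and put $R(r,s)=a(r)-a(s)-a'(s)(r-s)$. For $r\ge0$ and $s>0$,*

$$|R(r,s)|\le B(r-s)^2/s. \tag{1}$$

*If $r\ge 0$ is a random variable with mean $s>0$, then*

$$E|R(r,s)|\le B\min\{4,\ \operatorname{Var}(r)/s\}. \tag{2}$$

PROOF. For $r>0$ we have $R(r,s)=\int_s^r(r-t)a''(t)\,dt$. For $t$ between $r$ and $s$, the integrand is bounded in absolute value by $B|r/t-1|\le B|r/s-1|$. This gives (1), and the case $r=0$ follows by continuity. The bounds on $|a|$ and $s|a'(s)|$ also give $|R(r,s)|\le2B+B|r-s|/s$. Take expectations in both inequalities and use $E|r-s|\le2s$. $\square$

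## 3. Consistency and asymptotic normality

Write $f=f_{\theta_0}$ and assume:

**(H2)** $\Theta$ is compact, distinct parameters give distinct distributions, and $f_\theta(x)$ is continuous in $\theta$ for almost every $x$.

**(H3)** The kernel $w$ is a density bounded by a constant $M$, and $h_n\to0$, $nh_n\to\infty$.

Let $X$ and $Z$ be independent with densities $f$ and $w$. Then $\bar g_n=Eg_n$ is the density of $Y_n=X+h_nZ$, and $\|\bar g_n-f\|_1\to0$ by continuity of translation in $L_1$. Since $w^2\le Mw$,

$$\operatorname{Var}g_n(x)\le \frac{M\bar g_n(x)}{nh_n}. \tag{3}$$

The consistency argument is the usual one, as in Beran (1977) and Park and Basu (2004).

**THEOREM 3.1.** *Under (H1)–(H3) the minimum defining $\hat\theta_n$ is attained, and $\|g_n-f\|_1\to0$ and $\hat\theta_n\to\theta_0$ in probability.*

PROOF. By (3) and the Cauchy–Schwarz inequality on $[-L,L]$,

$$E\|g_n-\bar g_n\|_1\le\{2LM/(nh_n)\}^{1/2}+2P(|Y_n|>L).$$

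Letting $n\to\infty$ and then $L\to\infty$ gives $E\|g_n-f\|_1\to0$.

By Fatou's lemma, $\rho_C(g,f_\theta)$ is lower semicontinuous in $\theta$. Hence minima are attained, and $\rho_C(f,f_\theta)$ is bounded away from zero outside each neighborhood of $\theta_0$. Consistency follows, because Lemma 2.1(i) and the minimizing property give

$$\rho_C(f,f_{\hat\theta_n})\le\rho_C(g_n,f)+B\|g_n-f\|_1\le2B\|g_n-f\|_1 .\qquad\square$$

Let $\nabla$ denote differentiation in $\theta$, and put $u_\theta=\nabla\log f_\theta$, $u=u_{\theta_0}$ and $I=\int uu^Tf$. Two more conditions are needed.

**(H4)** On an open ball $U\subset\Theta$ about $\theta_0$, the densities $f_\theta$ are positive on a common set $\mathcal X$, vanish off it, and are twice continuously differentiable in $\theta$. For $\theta\in U$, the functions $|\nabla f_\theta|$, $|\nabla^2f_\theta|$ and $|u_\theta|^2f_\theta$ are bounded by one integrable function $V$. The matrix $I$ is nonsingular.

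**(H5)** $\displaystyle \sqrt n\int|u|\min\{f,\ (nh_n)^{-1}\}\to0 .$

We set $u_\theta=0$ off $\mathcal X$, and integrals involving density ratios are taken over $\mathcal X$. By (H4), $Eu(X)=\nabla\int f_\theta\,|_{\theta=\theta_0}=0$. Define the deterministic bias

$$b_n=\int a(\bar g_n/f)\,uf .$$

**THEOREM 3.2.** *Under (H1)–(H5),*

$$\sqrt n(\hat\theta_n-\theta_0)=\{I^{-1}+o_p(1)\}\Big\{\frac1{\sqrt n}\sum_{i=1}^nu(X_i)+\sqrt n\,b_n+o_p(1)\Big\}. \tag{4}$$

*In particular, $\sqrt n(\hat\theta_n-\theta_0)$ converges in distribution to $N(0,I^{-1})$ if and only if $\sqrt n\,b_n\to0$.*

PROOF. *Step 1: the estimating equation.* Conditions (H1) and (H4) permit differentiation under the integral on $U$. With $r=g/f_\theta$,

$$-\nabla\rho_C(g,f_\theta)=\int a(r)u_\theta f_\theta,\qquad \nabla^2\rho_C(g,f_\theta)=\int\{ra'(r)\,u_\theta u_\theta^Tf_\theta-a(r)\nabla^2f_\theta\}.$$

The last integrand is bounded by $2BV$, and it tends to $uu^Tf$ wherever $r\to1$ and $\theta\to\theta_0$. Dominated convergence, along almost everywhere convergent subsequences, shows that the Hessian tends to $I$ as $\|g-f\|_1+|\theta-\theta_0|\to0$.

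By Theorem 3.1, with probability tending to one $\hat\theta_n$ lies in $U$, so that the gradient vanishes there. On this event

$$J_n(\hat\theta_n-\theta_0)=\int a(g_n/f)\,uf, \tag{5}$$

where $J_n$ is the average of $\nabla^2\rho_C(g_n,f_\theta)$ over the segment from $\theta_0$ to $\hat\theta_n$. Thus $J_n=I+o_p(1)$.

*Step 2: linearization at the mean.* Put $\psi_n=a'(\bar g_n/f)u$ on $\mathcal X$ and $\psi_n=0$ elsewhere, and let $R_n=R(g_n/f,\bar g_n/f)$. Then

$$\int a(g_n/f)\,uf=b_n+\int\psi_n(g_n-\bar g_n)+\int R_n\,uf . \tag{6}$$

Where $\bar g_n(x)=0$, both $g_n(x)$ and $R_n(x)$ vanish almost surely. Elsewhere (2) and (3) give

$$f\,E|R_n|\le B\min\{4f,\ M/(nh_n)\}.$$

By (H5), the last term of (6) is therefore $o_p(n^{-1/2})$.

*Step 3: the linear term.* We have $\int\psi_ng_n=n^{-1}\sum_i v_n(X_i)$, where $v_n(x)=E\psi_n(x+h_nZ)$. Independence and Jensen's inequality give

$$E\Big|\sqrt n\int\psi_n(g_n-\bar g_n)-\frac1{\sqrt n}\sum_{i=1}^nu(X_i)\Big|^2\le E|v_n(X)-u(X)|^2\le E|\psi_n(Y_n)-u(X)|^2 .$$

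We show that the right side tends to zero. Since $s\,a'(s)^2\le B^2$, we have $|\psi_n|\bar g_n^{1/2}\le B|u|f^{1/2}$. Dominated convergence, again along subsequences, gives $\psi_n\bar g_n^{1/2}\to uf^{1/2}$ in $L_2$. Also $\bar g_n^{1/2}\to f^{1/2}$ in $L_2$. For any bounded continuous $c:\mathbb R\to\mathbb R^p$,

$$\{E|\psi_n(Y_n)-u(X)|^2\}^{1/2}\le\|(\psi_n-c)\bar g_n^{1/2}\|_2+\{E|c(Y_n)-c(X)|^2\}^{1/2}+\|(u-c)f^{1/2}\|_2 .$$

The middle term tends to zero and the first tends to the third. The third can be made arbitrarily small, because such functions $c$ are dense in $L_2(f)$. Together with (5) and (6), this proves (4).

Finally, $\xi_n=n^{-1/2}\sum_i u(X_i)$ converges in distribution to $N(0,I)$. By (4), the limit $N(0,I^{-1})$ holds exactly when $\xi_n+\sqrt n\,b_n$ also converges to $N(0,I)$. This happens exactly when $\sqrt n\,b_n\to0$. $\square$

We now relate this result to Theorem 3.4 of Park and Basu. Conditions (H1), (H2) and (H4) collect their condition (h), the assumptions of their consistency theorems, and their smoothness conditions (I)–(III). We have made explicit that $\theta_0$ is interior, that $I$ is invertible, and that the support is fixed (for the last point, see the first remark below). Their remaining conditions, with their labels, are:

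- (a) $\nabla^2f_\theta$ and $u_\theta u_\theta^Tf_\theta$ are $L_1$-continuous at $\theta_0$.
- (b) $I$ is finite and $E\,u(X+y)u(X+y)^T\to I$ as $y\to0$.
- (c) $w$ is a symmetric $C^2$ density with compact support $S$, and $h_n\to0$, $\sqrt n\,h_n\to\infty$, $\sqrt n\,h_n^4\to0$.
- (d) $\sup_{y\in h_nS}\int|\nabla^2f_{\theta_0}(x+y)|\,|u(x)|\,dx=O(1)$.
- (e) $n\sup_{t\in S}P(|X-h_nt|>\alpha_n)\to0$.
- (f) $(\sqrt n\,h_n)^{-1}\int_{|x|\le\alpha_n}|u|\to0$.
- (g) $\sup_{|x|\le\alpha_n}\sup_{t\in S}f(x+h_nt)/f(x)=O(1)$.

As printed, (e)–(g) are required for *every* sequence $\alpha_n\to\infty$, which is impossible. Indeed, slowly growing sequences in (e) force $f$ to have bounded support, and then the ratio in (g) is infinite just outside the support. The meaningful reading is that they hold for *some* sequence. This is the weaker hypothesis, so the next result covers both readings. The split at $\alpha_n$ in its proof is the device of Tamura and Boos (1986).

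**COROLLARY 3.3.** *Assume (H1)–(H4), with $w$ symmetric and of compact support $S$. Suppose that (e) and (f) hold for some sequence $\alpha_n$. Then $\sqrt n(\hat\theta_n-\theta_0)$ converges in distribution to $N(0,I^{-1})$ if and only if $\sqrt n\,b_n\to0$. The latter holds in each of the following cases:*

*(i) $\sqrt n\,h_n^2\to0$, $f$ is twice continuously differentiable in $x$, and $\int|f''(x+y)|\,|u(x)|\,dx$ is bounded for $y$ near $0$;*

*(ii) $f_\theta(x)=f_0(x-\theta)$ with $f_0$ even.*

PROOF. Since $|X|\le\max_\pm|X\pm h_nt|$, condition (e) gives $nP(|X|>\alpha_n)\to0$. By the Cauchy–Schwarz inequality, the quantity in (H5) is at most

$$\frac1{\sqrt n\,h_n}\int_{|x|\le\alpha_n}|u|+\{nP(|X|>\alpha_n)\operatorname{tr}I\}^{1/2}\to0 .$$

Hence Theorem 3.2 applies. In case (i), $EZ=0$ gives

$$\bar g_n(x)-f(x)=h_n^2\,E\Big[Z^2\int_0^1(1-t)f''(x-th_nZ)\,dt\Big],$$

so $|b_n|\le B\int|u|\,|\bar g_n-f|=O(h_n^2)$. In case (ii), the integrand of $b_n$ is odd about $\theta_0$, so $b_n=0$. $\square$

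Case (i) uses the bandwidth condition of Beran (1977), with derivatives in $x$ replacing those in (d). Park and Basu relax that bandwidth condition to $\sqrt n\,h_n^4\to0$. This is not possible in general.

**PROPOSITION 3.4.** *Let $f_\theta$ be the $N(0,\theta)$ density, with $\Theta=[1/2,2]$ and $\theta_0=1$. Take any disparity satisfying (H1), any kernel as in (c), $h_n=n^{-1/5}$ and $\alpha_n=\log n$. Then (H2)–(H4) and (a)–(g) hold, but $\sqrt n(\hat\theta_n-1)\to\infty$ in probability.*

PROOF. Here $u(x)=(x^2-1)/2$. Conditions (H2), (H3) and (c) are clear. Conditions (H4), (a), (b) and (d) concern polynomials times normal densities and follow by dominated convergence. The normal tail gives (e), the quantity in (f) is $O(n^{-3/10}\log^3n)$, and the ratio in (g) is at most $\exp\{O(h_n\log n)\}$. In particular (H5) holds, as in Corollary 3.3.

Since $Z$ is bounded and symmetric, there is a constant $L$ with

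$$\Big|\frac{\bar g_n(x)}{f(x)}-1\Big|=\big|E\{e^{-h_n^2Z^2/2}\cosh(h_nxZ)\}-1\big|\le Lh_n^2e^{L|x|}.$$

Applying (1) with $s=1$ gives

$$b_n=\int u(\bar g_n-f)+O(h_n^4)=\tfrac12h_n^2EZ^2+O(h_n^4).$$

Thus $\sqrt n\,b_n\sim\tfrac12n^{1/10}EZ^2\to\infty$, and (4) completes the proof. $\square$

The step of the original proof that fails is the assertion that $\sqrt n\int u(g_n-f)$ is asymptotically centered.

REMARK (on the conditions). Theorem 3.2 does not assume (a), (b), (d), (g) or smoothness of the kernel. Condition (H2) serves only to give existence and consistency, so the theorem also applies to consistent minimizers over a noncompact $\Theta$.

If (a) is retained, the common support in (H4) can be dropped, with $u_\theta=0$ where $f_\theta=0$. The only change is in Step 1, on the set $\{f=0\}$. There $|u_\theta|^2f_\theta\to0$ in $L_1$ by (a). Also $\nabla^2f_{\theta_0}$ is nonnegative definite there, and a diagonal entry $d>0$ would give $(u_\theta^i)^2f_\theta\to2d$ along the corresponding axis. Hence $\nabla^2f_{\theta_0}=0$ almost everywhere on this set, and by (a) the set contributes $o(1)$ to the Hessian.

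REMARK (on larger bandwidths). Recentering removes the bias condition. Assume (H1)–(H4), and suppose that (H5) holds with $(u_\theta,f_\theta)$ in place of $(u,f)$, uniformly for $\theta$ near $\theta_0$. Let $\theta_n$ minimize $\rho_C(\bar g_n,f_\theta)$. Then $\theta_n\to\theta_0$, as in Theorem 3.1.

Carry out Steps 1–3 with the expansion based at $\theta_n$. The bias term is now zero, by the estimating equation for $\theta_n$. The function $\psi_n=a'(\bar g_n/f_{\theta_n})u_{\theta_n}$ satisfies $|\psi_n|^2\bar g_n\le B^2V$, so again $\psi_n\bar g_n^{1/2}\to uf^{1/2}$ in $L_2$. Therefore $\sqrt n(\hat\theta_n-\theta_n)$ converges in distribution to $N(0,I^{-1})$.

## 4. Breakdown point analysis

In this section the dominating measure is arbitrary, and (H1)–(H5) are not assumed. Contaminate $f=f_{\theta_0}$ by a sequence of densities $k_n$, giving $g_{\epsilon,n}=(1-\epsilon)f+\epsilon k_n$. Let $\theta_n$ be a minimizer of $\rho_C(g_{\epsilon,n},f_\theta)$. Following Simpson (1987), breakdown at level $\epsilon$ means that $|\theta_n|\to\infty$ for some choice of the $k_n$.

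Theorem 4.1 of Park and Basu excludes breakdown for $\epsilon<1/2$ under four assumptions. Two of them make $k_n$ asymptotically singular to the truth and to the model. The extension to $S$-divergences by Roy *et al.* (2023) keeps an assumption of this kind. We avoid both by using Lemma 2.1(ii) on two sets, a case of the data processing inequality (Ali and Silvey 1966; Csiszár 1967).

**THEOREM 4.1.** *Let $C$ be as in Section 2, so that $C(-1)$ and $C'(\infty)$ are finite. Suppose that $\int\min(f,f_\theta)\to0$ as $|\theta|\to\infty$. Then for $\epsilon<1/2$ and any densities $k_n$, the sequence $\theta_n$ is bounded. Thus the breakdown point at the model is at least $1/2$.*

PROOF. The function $\varphi(t)=C(-t)+Kt$ is strictly increasing on $[0,1]$. By Lemma 2.1(i),

$$\rho_C(g_{\epsilon,n},f_{\theta_n})\le\rho_C(g_{\epsilon,n},f)\le\int D((1-\epsilon)f,f)+K\epsilon=\varphi(\epsilon).$$

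Suppose that $|\theta_n|\to\infty$ along a subsequence. Put $E_n=\{f>f_{\theta_n}\}$, $\lambda_n=\int_{E_n}g_{\epsilon,n}$ and $\mu_n=\int_{E_n}f_{\theta_n}$. Then

$$\mu_n+\int_{E_n^c}f=\int\min(f,f_{\theta_n})\to0 .$$

Hence $\mu_n\to0$ and, along a further subsequence, $\lambda_n\to\lambda\ge1-\epsilon>\epsilon$. Lemma 2.1(ii) and lower semicontinuity give

$$\varphi(\epsilon)\ge\liminf_n\{D(\lambda_n,\mu_n)+D(1-\lambda_n,1-\mu_n)\}\ge D(\lambda,0)+D(1-\lambda,1)=\varphi(\lambda).$$

This contradicts the strict monotonicity of $\varphi$. $\square$

## 5. Disparities in this class

Condition (H1) describes the class considered in Section 5 of Park and Basu (2004). Two members are:

| Disparity | $C(\delta)$ | $a'(r)$ |
|---|---|---|
| Negative exponential | $e^{-\delta}-1+\delta$ | $re^{1-r}$ |
| Symmetric chi-square | $\delta^2/(\delta+2)$ | $8r/(r+1)^3$ |

In both cases (H1) can be read off from these formulas. The Hellinger distance, $C(\delta)=2\{(\delta+1)^{1/2}-1\}^2$, is covered by Theorem 4.1. Its residual adjustment function is unbounded, so it lies outside both Theorem 3.2 and the normality theorem of Park and Basu.

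## References

Ali, S. M. and Silvey, S. D. (1966). A general class of coefficients of divergence of one distribution from another. *Journal of the Royal Statistical Society B*, **28**, 131–142.

Beran, R. J. (1977). Minimum Hellinger distance estimates for parametric models. *Annals of Statistics*, **5**, 445–463.

Csiszár, I. (1967). Information-type measures of difference of probability distributions and indirect observations. *Studia Scientiarum Mathematicarum Hungarica*, **2**, 299–318.

Hjort, N. L. (2026). Minimum dispair for maximum despair: Minimum disparity statistics. arXiv:2612.47495.

Hooker, G. (2016). Consistency, efficiency and robustness of conditional disparity methods. *Bernoulli*, **22**, 857–900.

Kuchibhotla, A. K. and Basu, A. (2015). A general set up for minimum disparity estimation. *Statistics and Probability Letters*, **96**, 68–74.

Kuchibhotla, A. K. and Basu, A. (2017). On the asymptotics of minimum disparity estimation. *TEST*, **26**, 481–502.

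Lindsay, B. G. (1994). Efficiency versus robustness: The case for minimum Hellinger distance and related methods. *Annals of Statistics*, **22**, 1081–1114.

Park, C. and Basu, A. (2004). Minimum disparity estimation: Asymptotic normality and breakdown point results. *Bulletin of Informatics and Cybernetics*, **36**, 19–34.

Roy, S., Sarkar, A., Ghosh, A., and Basu, A. (2023). Asymptotic breakdown point analysis for a general class of minimum divergence estimators. arXiv:2304.07466.

Simpson, D. G. (1987). Minimum Hellinger distance estimation for the analysis of count data. *Journal of the American Statistical Association*, **82**, 802–807.

Tamura, R. N. and Boos, D. D. (1986). Minimum Hellinger distance estimation for multivariate location and covariance. *Journal of the American Statistical Association*, **81**, 223–229.
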